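\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\tl}{\underline{t}}
\newcommand{\tu}{\overline{t}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\title{\textbf{Under-Approximating Reachable Sets and Tubes of Linear Systems with One Summand per Step:\\ Optimal Worst-Case Exponents for Integrable Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns finite-time reachable sets and tubes of linear time-varying systems in $\R^n$, $n\ge2$, with merely integrable matrices and convex compact initial and input sets. Serry obtained convergent under-approximations, without a rate, from a recursion that adds one image of the input set per step. We show that the time grid and the summands, still one affine image per step, can be chosen so that all $N$ iterates are under-approximations with Hausdorff error $O(N^{-1})$ for $n\le3$, $O(N^{-1}\log^{3/2}N)$ for $n=4$, and $O(N^{-1/2-3/(2(n-1))})$ for $n\ge5$. The same bounds hold for the tube. The constants depend only on $n$, the $L^1$ norms of the matrices, and the norms of the two sets. Among recursions of this form, the worst-case bound for the iterates is sharp for $n\ne4$, and a factor $\log^{1/2}N$ is unavoidable for $n=4$. For the tube, the exponent is optimal for every $n\ge2$. The construction is off-line, and we do not bound its running time.
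\end{abstract}

\section{Introduction}

An under-approximation of a reachable set or tube certifies that certain states are attained, which is the information needed in falsification and in control synthesis. For linear systems, a convenient way to obtain one is set propagation: the current set is moved by the transition matrix, and one image of the input set is added to it. The number $N$ of steps then determines the size of the result. We ask what accuracy $N$ such steps can guarantee when the system matrices have no regularity in time, as happens under arbitrary switching.

Serry \cite{Serry} proved that propagation with constant inputs on a uniform grid gives convergent under-approximations of the reachable sets and the tube of $\dot x=A(t)x+B(t)u$, provided $A\in L^1$ and $B\in L^p$ with $p>1$. His theorems contain no rate. Rates are known under stronger hypotheses. Veliov \cite{Veliov} obtained second-order approximations for regular data. Serry and Liu \cite{SerryLiu} obtained first-order under-approximations for time-invariant systems with identity input matrix and a class of full-dimensional initial and input sets, and they allow for inexact matrix exponentials. For time-invariant systems, Wetzlinger et al.\ \cite{WKBA} tune the propagation automatically to a prescribed error.

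Rates that need no regularity are known in convex geometry, for a single set. A zonoid in $\R^n$ is approximated by a sum of $N$ segments with error $O(N^{-1/2-3/(2(n-1))})$. This is due to Matou\v{s}ek \cite{Matousek} and, in the remaining low dimensions, Siegel \cite{Siegel}, and it is sharp by a result of Bourgain, Lindenstrauss and Milman \cite{BLM}. Applied to reachable sets at different times, these theorems give unrelated sums, which cannot be propagated. Online coresets \cite{BDM,WY} do approximate all partial sums of a sequence of segments, within a factor $1\pm\varepsilon$. Their size bounds, however, are quadratic in $1/\varepsilon$ and involve a condition number of the sequence.

Our contribution is threefold. First, under the assumptions of \cite{Serry}, with $p=1$ allowed, we replace convergence by explicit rates that are uniform over all data of given size. One recursion, with one summand per step, stays inside the reachable set at every grid point and attains these rates at all of them. No controllability, conditioning or interior-point hypothesis is used. Second, we prove that the exponents are optimal in the worst case among such recursions. In particular, a uniform first-order guarantee for all iterates exists for $n=2,3$ and for no $n\ge4$. Third, we show that the summands of \cite{Serry} have to be changed: if each summand uses only the inputs of its own step, no choice of grid gives a uniform rate.

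Section 2 fixes notation and Section 3 states the problem. Section 4 describes the method, states and proves the results, and comments on implementation. Section 5 contains an example.

\section{Preliminaries}

We write $[i;j]=[i,j]\cap\mathbb{Z}$, and $\#F$ is the cardinality of a finite set $F$. Vectors carry the Euclidean norm and matrices the induced norm. The unit ball and unit sphere of $\R^n$ are $\mathbb{B}$ and $\Sp$. The uniform probability measure on $\Sp$ is $\sigma$, and $\norm{\cdot}_2$ is the norm of $L^2(\sigma)$. Sums of sets are Minkowski sums, an empty sum is $\{0\}$, and $\norm{K}=\sup_{x\in K}\norm{x}$. For an integrable matrix function $\psi$, the set $\int_s^t\psi(z)U\,dz$ consists of the integrals of $\psi u$ over all measurable $u$ with values in $U$.

The support function of a non-empty compact set $K$ is $l\mapsto\max_{x\in K}\ip{x}{l}$. For convex sets, inclusion is the pointwise order of support functions, and the Hausdorff distance $d_H$ is their uniform distance on $\Sp$. For arbitrary compact sets, $d_H$ is at least that uniform distance.

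Throughout, $n\ge2$. The constants $C_0,C_1,\dots$ and those implied by $\lesssim$ and $\gtrsim$ are positive and \emph{depend only on $n$}. We put
\[
\gamma=\frac{3}{2(n-1)},\qquad \beta=\frac12+\gamma=\frac{n+2}{2(n-1)},\qquad
r_n(N)=\begin{cases}
N^{-1},&n=2,3,\\
N^{-1}(\log 2N)^{3/2},&n=4,\\
N^{-\beta},&n\ge5.
\end{cases}
\]
Thus $1<\beta\le2$ for $n\le3$, $\beta=1$ for $n=4$, and $\beta<1$ for $n\ge5$.

\section{Problem Formulation}

\subsection{System Description}
On an interval $[\tl,\tu]$ we study
\begin{equation}\label{eq:sys}
\dot x=A(t)x+B(t)u(t),\qquad x(\tl)\in X_0\subseteq\R^n,\quad u(t)\in U\subseteq\R^m,
\end{equation}
with measurable inputs $u$. The transition matrix of $A$ is denoted by $\phi(t,s)$.

\subsection{Assumptions}
The following are our only hypotheses.
\begin{enumerate}[(i)]
\item $-\infty<\tl<\tu<\infty$.
\item $A$ and $B$ are measurable, and $a=\int_{\tl}^{\tu}\norm{A(s)}ds$ and $b=\int_{\tl}^{\tu}\norm{B(s)}ds$ are finite.
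\item The sets $X_0$ and $U$ are convex, compact and non-empty.
\end{enumerate}
Gronwall's inequality gives $\norm{\phi(t,s)}\le\e^{a}$ for all $s,t\in[\tl,\tu]$. The data enter our estimates only through
\[
D=\e^{2a}\,b\diam U,\qquad V=a\e^{a}\bigl(\norm{X_0}+b\norm{U}\bigr)+b\norm{U}.
\]

\subsection{Problem Statement}
The reachable sets and the reachable tube of \eqref{eq:sys} are
\[
\Reach(t)=\phi(t,\tl)X_0+\int_{\tl}^{t}\phi(t,s)B(s)U\,ds,\qquad
\Reach([\tl,\tu])=\bigcup_{t\in[\tl,\tu]}\Reach(t).
\]
An \emph{$N$-step scheme} consists of a grid $\tl=t_0<\dots<t_N=\tu$, vectors $c_i\in\R^n$ and matrices $G_i\in\R^{n\times m}$. Its iterates are
\begin{equation}\label{eq:scheme}
\Lambda_0=X_0,\qquad \Lambda_i=\phi(t_i,t_{i-1})\Lambda_{i-1}+W_i,\qquad W_i=c_i+G_iU,\qquad i\in[1;N].
\end{equation}
We call the scheme \emph{local} if $W_i\subseteq\int_{t_{i-1}}^{t_i}\phi(t_i,s)B(s)U\,ds$ for all $i$. The method of \cite{Serry} is the local scheme with a uniform grid, $c_i=0$ and $G_i=\int_{t_{i-1}}^{t_i}\phi(t_i,s)B(s)ds$.

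Given $N$, we seek a scheme with $\Lambda_i\subseteq\Reach(t_i)$ for all $i$ whose errors, for the sets and for the tube, are as small as possible in terms of $n$, $N$, $D$ and $V$.

\section{Under-Approximations}

\subsection{Proposed Method}
Our summands have the form
\[
W_i=c_i+w_j\Bigl(\int_{s_{j-1}}^{s_j}\phi(t_i,s)B(s)\,ds\Bigr)U,\qquad j=j(i),\quad w_j\ge0,\quad s_j\le t_i .
\]
In other words, a constant-input reachable set of a short interval in the past is dilated and stands in for many other intervals. We explain the construction informally here; the precise choices are made in the proofs.

We first pull the problem back to time $\tl$ and discretize it on an auxiliary grid $s_0<\dots<s_M$, with $M$ much larger than $N$. Up to translations and a small error, the contributions of the input become the partial sums of a sequence of small convex sets $K_1,\dots,K_M$. We then group the indices into dyadic blocks, and find a single weight vector $w$, with $O(N)$ non-zero entries, that nearly preserves the sum over every block.

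Reweighting produces errors of both signs, whereas the reachable sets may be arbitrarily thin, in directions that vary with time. To keep the inclusions, each block sets aside a small \emph{reserve} of its own summands before the weights are chosen. The reserve dominates the reweighting error of the block in every direction. It becomes usable again once a larger block is complete, so at most two reserves per dyadic level are withheld at any time. The total size of these reserves is governed by the shortest blocks if $n\le3$ and by the longest blocks if $n\ge5$. For $n=4$ all levels contribute.

\subsection{Main Results}

\begin{theorem}[Under-Approximations of Reachable Sets]\label{th:sets}
Let $n\ge2$ and assume (i)--(iii). For every $N\ge1$ there is an $N$-step scheme such that $\Lambda_i\subseteq\Reach(t_i)$ for all $i\in[0;N]$, and
\[
\max_{i\in[0;N]}d_H(\Lambda_i,\Reach(t_i))\lesssim D\,r_n(N),\qquad
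d_H(\Lambda_N,\Reach(\tu))\lesssim D\,N^{-\beta}.
\]
\end{theorem}

\begin{theorem}[Under-Approximations of Reachable Tubes]\label{th:tubes}
The scheme in Theorem \ref{th:sets} can be chosen so that, in addition,
$d_H(\Lambda_i,\Reach(t))\lesssim D\,r_n(N)+V/N$ for all $i\in[0;N-1]$ and $t\in[t_i,t_{i+1}]$. Moreover,
\[
\bigcup_{i=0}^N\Lambda_i\subseteq\Reach([\tl,\tu]),\qquad
d_H\Bigl(\bigcup_{i=0}^N\Lambda_i,\Reach([\tl,\tu])\Bigr)\lesssim D\,r_n(N)+\frac VN .
\]
\end{theorem}

For the lower bounds, let $\mathcal{C}_n$ be the class of systems satisfying (i)--(iii) with $[\tl,\tu]=[0,1]$, $A=0$, $X_0=\{0\}$, $m=1$, $U\subseteq[-1,1]$ and $\norm{B(t)}\le1$. On this class, $D\le2$ and $V\le1$.

\begin{theorem}[Worst-Case Lower Bounds]\label{th:lower}
Let $n\ge2$ and $N\ge1$. For each statement below there is a system in $\mathcal{C}_n$, which may depend on $N$, on which the statement holds for every $N$-step scheme, whether under-approximating or not.
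\begin{enumerate}[(a)]
\item We have $d_H(\Lambda_N,\Reach(1))\gtrsim N^{-\beta}$ and
\[
\max_{i\in[0;N]}d_H(\Lambda_i,\Reach(t_i))\gtrsim
\begin{cases}r_n(N),&n\ne4,\\ N^{-1}(\log 2N)^{1/2},&n=4.\end{cases}
\]
\item If the scheme is local, then $d_H(\Lambda_N,\Reach(1))\gtrsim1$.
\item We have $d_H\bigl(\bigcup_i\Lambda_i,\Reach([0,1])\bigr)\gtrsim\max\{N^{-1},(N\log 2N)^{-\beta}\}$.
\end{enumerate}
\end{theorem}

All exponents in Theorems \ref{th:sets} and \ref{th:tubes} are therefore optimal. We do not determine the exact logarithmic factor for the iterates when $n=4$, or for the tube when $n\ge4$. For zonotopic $U$, the final-time rate $N^{-\beta}$ taken alone is the one known from \cite{BLM,Matousek,Siegel}. The point of Theorem \ref{th:sets} is the inclusion and the error bound along the entire recursion.

The upper bounds rest on four lemmas. A \emph{test} on $\R^S$ is a pair $(v,\lambda)$ with $v\in\R^S$ and threshold $\lambda\ge0$. Its \emph{cost} is $\exp(-\lambda^2/16)$, and a point $x$ \emph{passes} it if $|\ip{x}{v}|\le\lambda\norm{v}$.

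\begin{lemma}[Lovett and Meka]\label{lem:LM}
Given countably many tests on $\R^S$ of total cost at most $S/16$, some $x\in[-1,1]^S$ passes all of them and has at least $S/4$ coordinates equal to $-1$.
\end{lemma}

\begin{proof}
For finitely many tests of total cost at most $S/16$ and any small $\delta>0$, \cite[Theorem~4]{LM} gives a point of $[-1,1]^S$ that passes them and has $|x_j|\ge1-\delta$ for at least $S/2$ indices. By compactness, the same holds for countably many tests and $\delta=0$. Replace $x$ by $-x$ if necessary.
\end{proof}

In the next three lemmas, the $K_j$ are non-empty convex compact subsets of $\R^n$ with support functions $h_j$. For a finite index set $F$ we write
\[
h_F=\sum_{j\in F}h_j,\qquad q_F(l)=\max_{j\in F}\,\max_{x\in K_j}|\ip{x}{l}|,\qquad q_\emptyset=0 .
\]
Lemmas \ref{lem:block} and \ref{lem:simul} adapt the chaining and partial colouring strategy of \cite{Matousek,Siegel} to general summands and overlapping index sets. The nets on a parallel body come from polytope approximation \cite{Dudley,BI}, and the multiplicative update of the weights is used, for example, in \cite{RR}.

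\begin{lemma}\label{lem:block}
Let $F$ be finite and non-empty, let $0<w_j\le\theta$ for $j\in F$, let $\sum_{j\in F}w_j\le\Omega$, and let $\nu\ge1$. There is a countable family of tests on $\R^F$, of total cost at most $C_0\nu$, such that every $x$ passing them satisfies
\[
\Bigl|\sum_{j\in F}x_jw_jh_j(l)\Bigr|\le C_0\sqrt{\theta\Omega}\;\nu^{-\gamma}q_F(l),\qquad l\in\R^n .
\]
\end{lemma}

\begin{proof}
The claim is unchanged if one invertible linear map is applied to all the $K_j$. Let $E$ be their linear span. By John's theorem, applied in $E$ to the convex hull of the sets $\pm K_j$, we may assume that $\norm{K_j}\le1$ and that $q_F(l)\ge\norm{l}/\sqrt n$ for $l\in E$. Both sides of the claim are positively homogeneous and depend only on the projection of $l$ onto $E$. With $v(l)=(w_jh_j(l))_{j\in F}$, it is therefore enough to ensure that $|\ip{x}{v(l)}|\lesssim\sqrt{\theta\Omega}\,\nu^{-\gamma}$ for $l\in\Sp$.

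For $l\in\Sp$ choose $y_j(l)\in K_j$ with $\ip{y_j(l)}{l}=h_j(l)$. Define a point $z(l)$ and a linear map $T_l\colon\R^n\to\R^F$ by
\[
z(l)=l+\frac1\Omega\sum_{j\in F}w_jy_j(l),\qquad T_l\,\xi=\bigl(w_j\ip{y_j(l)}{\xi}\bigr)_{j\in F}.
\]
We claim that, for $l,l'\in\Sp$,
\begin{equation}\label{eq:taylor}
\norm{z(l)-z(l')}\le\delta\quad\Longrightarrow\quad\norm{v(l)-T_{l'}l}^2\le2\theta\Omega\delta^3 .
\end{equation}
Indeed, the numbers $d_j=h_j(l)-\ip{y_j(l')}{l}$ satisfy
\[
0\le d_j\le\ip{y_j(l)-y_j(l')}{l-l'}.
\]
Hence $y=\Omega^{-1}\sum_jw_j(y_j(l)-y_j(l'))$ satisfies $\ip{y}{l-l'}\ge0$, and so $\norm{y}^2+\norm{l-l'}^2\le\delta^2$. It follows that $d_j\le2\delta$ and $\sum_jw_jd_j\le\Omega\ip{y}{l-l'}\le\Omega\delta^2$. Thus $\sum_jw_j^2d_j^2\le2\theta\Omega\delta^3$, which is \eqref{eq:taylor}.

The points $z(l)$ lie on the boundary of the convex body $\mathbb{B}+\Omega^{-1}\sum_jw_jK_j\subseteq2\mathbb{B}$. That boundary is the image of $3\Sp$ under the nearest-point map, which is $1$-Lipschitz. For $\delta\le1$ it is thus covered by $\lesssim\delta^{1-n}$ sets of diameter at most $\delta$. Put $\delta_k=2^{-k}\nu^{-1/(n-1)}$ for $k\ge0$. We obtain sets $\mathcal N_k\subseteq\Sp$ and maps $\pi_k\colon\Sp\to\mathcal N_k$ with
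\[
\#\mathcal N_k\lesssim\nu\,2^{k(n-1)},\qquad\norm{z(l)-z(\pi_kl)}\le\delta_k .
\]

For each $l'\in\mathcal N_0$, take as tests an orthonormal basis of the range of $T_{l'}$, with threshold $0$. For each $k\ge1$ and $l'\in\mathcal N_k$, take an orthonormal basis of the range of $T_{l'}-T_{\pi_{k-1}l'}$, with threshold $4\sqrt{nk}$. Each range has dimension at most $n$, so the total cost is $\lesssim\nu\sum_{k\ge0}2^{k(n-1)}\e^{-nk}\lesssim\nu$.

Suppose $x$ passes these tests. Fix $l\in\Sp$ and an integer $k_*\ge1$. Put $l_{k_*}=\pi_{k_*}l$ and $l_{k-1}=\pi_{k-1}l_k$ for $k=k_*,\dots,1$, so that $\norm{z(l)-z(l_k)}\le2\delta_k$. Write
\[
v(l)=T_{l_0}l+\sum_{k=1}^{k_*}(T_{l_k}-T_{l_{k-1}})l+\bigl(v(l)-T_{l_{k_*}}l\bigr).
\]
The first term is orthogonal to $x$. By \eqref{eq:taylor}, the $k$-th term of the sum has norm $\lesssim\sqrt{\theta\Omega}\,\delta_k^{3/2}$. By the tests, its inner product with $x$ is at most $4n\sqrt k$ times its norm in absolute value. Applying \eqref{eq:taylor} to the last term as well, we get
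\[
|\ip{x}{v(l)}|\lesssim\sqrt{\theta\Omega}\,\Bigl(\sum_{k\ge1}\sqrt k\,\delta_k^{3/2}+\norm{x}\,\delta_{k_*}^{3/2}\Bigr).
\]
Let $k_*\to\infty$ and note that $\delta_0^{3/2}=\nu^{-\gamma}$.
\end{proof}

\begin{lemma}\label{lem:simul}
Let $(F_I)$ be a finite non-empty family of subsets of $[1;M]$, let $\nu_I\ge1$, and put $\mu=\sum_I\nu_I$. There is $w\in[0,\infty)^M$ with at most $C_1\mu$ non-zero entries such that, for every $I$ and every $l\in\R^n$,
\[
\Bigl|\sum_{j\in F_I}w_jh_j(l)-h_{F_I}(l)\Bigr|\le\sqrt{\frac{M\,\#F_I}{\mu}}\;\nu_I^{-\gamma}q_{F_I}(l).
\]
\end{lemma}

\begin{proof}
Put $C_1=\max\{32(2+C_0),(64C_0)^2\}$. We start from $w=(1,\dots,1)$ and modify $w$ in rounds, preserving
\begin{equation}\label{eq:mass}
\sum_{j=1}^Mw_j=M,\qquad\sum_{j\in F_I}w_j=\#F_I\quad\text{for all }I .
\end{equation}
Suppose the support of $w$ has size $S>C_1\mu$, and put $\theta=64M/S$. On vectors $x$ indexed by this support, impose three groups of tests.
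\begin{itemize}
\item Tests with threshold $0$ that force $x_j=0$ whenever $w_j>\theta$. There are at most $S/64$ of these.
\item Tests with threshold $0$ that force the sum of the $x_jw_j$ to vanish over $[1;M]$ and over each $F_I$. There are at most $2\mu$ of these.
\item For each $I$, the tests of Lemma \ref{lem:block} for the set $\{j\in F_I:0<w_j\le\theta\}$, if it is non-empty, with $\Omega=\#F_I$ and $\nu=\nu_I$. The test vectors are padded with zeros.
\end{itemize}
The total cost is at most $S/64+(2+C_0)\mu\le S/16$. Take $x$ from Lemma \ref{lem:LM}, and replace $w_j$ by $w_j(1+x_j)$ on the support. The new weights are non-negative, satisfy \eqref{eq:mass}, and have support of size at most $3S/4$. The function $\sum_{j\in F_I}w_jh_j$ changes by at most
\[
8C_0\sqrt{M\,\#F_I/S}\;\nu_I^{-\gamma}q_{F_I}.
\]
Repeat until the support has size at most $C_1\mu$. The values of $S$ in the rounds performed exceed $C_1\mu$ and decrease at least by the factor $3/4$. Hence the sum of their values of $S^{-1/2}$ is at most $8(C_1\mu)^{-1/2}$. Since $64C_0\le\sqrt{C_1}$, the claim follows.
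\end{proof}

The next lemma is the central step. It turns two-sided estimates into a nested sequence of under-approximations. The repeated removal of dominating subsets in its proof resembles the peeling of coresets in \cite{AHY}.

\begin{lemma}\label{lem:nested}
Let $L=2^p$ with $p\ge0$ an integer, and let $M$ be a multiple of $L$ that is sufficiently large in terms of $n$ and $L$. Suppose that $\norm{K_j}\le1$ and $-K_j\subseteq nK_j$ for $j\in[1;M]$, and put $P_i=[1;iM/L]$. Then there are $w\in[0,\infty)^M$ with at most $C_2L$ non-zero entries and index sets
\[
\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_L,\qquad J_i\subseteq P_i,
\]
such that the sets $Z_i=\sum_{j\in J_i}w_jK_j$, $i\in[0;L]$, satisfy
\[
Z_i\subseteq\sum_{j\in P_i}K_j,\qquad
d_H\Bigl(Z_i,\sum_{j\in P_i}K_j\Bigr)\lesssim M\,r_n(L),\qquad
d_H\Bigl(Z_L,\sum_{j=1}^MK_j\Bigr)\lesssim ML^{-\beta}.
\]
\end{lemma}

\begin{proof}
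The hypothesis gives $0\in K_j$. Thus $h_j\ge0$, and $|\ip{x}{l}|\le nh_j(l)$ for $x\in K_j$.

\emph{Dominating groups.} Every non-empty $F\subseteq[1;M]$ has a subset $Q$ with
\begin{equation}\label{eq:dom}
1\le\#Q\le n,\qquad q_F\le n^2h_Q .
\end{equation}
To see this, let $d$ be the dimension of the span of $\bigcup_{j\in F}K_j$. The case $d=0$ is trivial. Otherwise, choose $x_1,\dots,x_d$ in this union with maximal absolute determinant in the span. By Cramer's rule, every point of the union is a combination of the $x_k$ with coefficients in $[-1,1]$. Form $Q$ by choosing, for each $k$, an index $j\in F$ with $x_k\in K_j$. Then $q_F(l)\le\sum_k|\ip{x_k}{l}|\le n^2h_Q(l)$.

\emph{Blocks and budgets.} For $k\in[0;p]$, divide $[1;M]$ into $2^{p-k}$ consecutive \emph{blocks of level $k$}, each of size $2^kM/L$. Put $\nu_p=L$ and, for $k<p$,
\[
\nu_k=\begin{cases}
2^{5k/6},&n\le3,\\
\max\{1,2^k/(p+1)\},&n=4,\\
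\max\{1,2^{k-(p-k)/6}\},&n\ge5.
\end{cases}
\]
In each case $\mu=\sum_{k=0}^p2^{p-k}\nu_k$ satisfies $L\le\mu\lesssim L$. Define
\[
e_k=\frac ML\,2^{k/2}\nu_k^{-\gamma}.
\]
In the three cases we have $\gamma\ge3/4$, $\gamma=1/2$ and $\gamma\le3/8$. Accordingly, $2^{k/2}\nu_k^{-\gamma}$ is at most
\[
2^{-k/8},\qquad\sqrt{p+1},\qquad L^{1/2-\gamma}\,2^{-(p-k)/16},
\]
respectively. Therefore
\begin{equation}\label{eq:levels}
\sum_{k=0}^pe_k\lesssim M\,r_n(L),\qquad e_p=ML^{-\beta}.
\end{equation}
We take $M$ so large that $e_k\ge1$ for all $k$.

\emph{Reserves.} We define a reserve $Q_I\subseteq I$ for every block $I$, from level $p$ downwards. Let $I$ have level $k$. Begin with those indices of $I$ that are not in the reserve of a larger block. Apply \eqref{eq:dom} to the current set of indices and remove the resulting group. Do this $\lceil n^2e_k\rceil$ times, or until no index is left. Let $Q_I$ be the set of removed indices and $F_I$ the set of remaining ones. Then
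\begin{equation}\label{eq:reserve}
F_I=I\setminus\bigcup_{I'\supseteq I}Q_{I'},\qquad\#Q_I\le2n^3e_k,\qquad e_k\,q_{F_I}\le h_{Q_I},
\end{equation}
where the union runs over blocks. The last inequality is trivial if $F_I$ is empty. Otherwise $Q_I$ consists of $\lceil n^2e_k\rceil$ disjoint groups $Q$. Each was chosen from a superset of $F_I$, so each satisfies $q_{F_I}\le n^2h_Q$, and we sum these inequalities.

Apply Lemma \ref{lem:simul} to all the sets $F_I$, with $\nu_I=\nu_k$ for blocks of level $k$. Since $\#F_I\le2^kM/L$ and $\mu\ge L$, we obtain one vector $w$, with $\lesssim L$ non-zero entries, such that
\begin{equation}\label{eq:sandwich}
h_{F_I}-h_{Q_I}\le\sum_{j\in F_I}w_jh_j\le h_{F_I}+h_{Q_I}\le h_I\qquad\text{for every block }I .
\end{equation}
The last step uses that $F_I$ and $Q_I$ are disjoint subsets of $I$.

\emph{Partial sums.} Let $\mathcal D_i$ be the family of maximal blocks contained in $P_i$. It partitions $P_i$ and has at most one member of each level. Put $J_i=\bigcup_{I\in\mathcal D_i}F_I$. Every member of $\mathcal D_i$ lies in a member of $\mathcal D_{i+1}$, and $I\subseteq I'$ implies $F_I\subseteq F_{I'}$ by \eqref{eq:reserve}. Hence $J_i\subseteq J_{i+1}$.

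The reserves $Q_I$, $I\in\mathcal D_i$, are disjoint subsets of $P_i\setminus J_i$. Summing \eqref{eq:sandwich} over $\mathcal D_i$, we thus have, on $\Sp$,
\[
0\le h_{P_i}-\sum_{j\in J_i}w_jh_j\le h_{P_i\setminus J_i}+\sum_{I\in\mathcal D_i}h_{Q_I}\le2\,\#(P_i\setminus J_i).
\]
This proves the inclusion. Each index in $P_i\setminus J_i$ belongs to the reserve of a member of $\mathcal D_i$, or of a block strictly containing such a member. A block of the second kind meets both $P_i$ and its complement, so there is at most one of them per level. Hence $\#(P_i\setminus J_i)\le4n^3\sum_ke_k$. For $i=L$ only the block of level $p$ occurs, and $\#(P_L\setminus J_L)\le2n^3e_p$. Now use \eqref{eq:levels}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sets}]
Fix $u_0\in U$ and put
\[
U_0=U-u_0,\quad\psi(s)=\phi(\tl,s)B(s),\quad\xi(t)=\int_{\tl}^t\psi(s)u_0\,ds,\quad Y(t)=\int_{\tl}^t\psi(s)U_0\,ds .
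\]
Then $\Reach(t)=\phi(t,\tl)(X_0+\xi(t)+Y(t))$. The sets $Y(t)$ increase with $t$ because $0\in U_0$. We measure time by the clock
\[
\chi(t)=\frac13\Bigl(\frac{t-\tl}{\tu-\tl}+\frac1a\int_{\tl}^t\norm{A(s)}ds+\frac1b\int_{\tl}^t\norm{B(s)}ds\Bigr),
\]
where a term with $a=0$ or $b=0$ is replaced by a copy of the first term. This is an increasing homeomorphism of $[\tl,\tu]$ onto $[0,1]$. With $\Gamma=3\e^ab\diam U$, we have
\begin{equation}\label{eq:clock}
d_H(Y(s),Y(t))\le\diam U\int_s^t\norm{\psi(z)}dz\le\Gamma\,(\chi(t)-\chi(s)),\qquad s\le t .
\end{equation}

We shall construct a grid with
\begin{equation}\label{eq:mesh}
\chi(t_i)-\chi(t_{i-1})\lesssim1/N
\end{equation}
and sets $Y_0=\{0\},Y_1,\dots,Y_N$, each obtained from the previous one by adding an affine image of $U$, such that
\begin{equation}\label{eq:goal}
Y_i\subseteq Y(t_i),\qquad d_H(Y_i,Y(t_i))\lesssim\Gamma r_n(N),\qquad d_H(Y_N,Y(\tu))\lesssim\Gamma N^{-\beta}.
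\end{equation}
The sets $\Lambda_i=\phi(t_i,\tl)(X_0+\xi(t_i)+Y_i)$ then obey a recursion of the form \eqref{eq:scheme}. Since $\e^a\Gamma=3D$, they satisfy the theorem.

If $\Gamma=0$ or $N<C_2+1$, take $t_i=\chi^{-1}(i/N)$ and $Y_i=\{0\}$. Otherwise let $L$ be the largest power of two with $(C_2+1)L\le N$. Then $L\gtrsim N$. Put $\eta=1/(3L^2)$.

\emph{The auxiliary grid.} For a multiple $M$ of $L$ define
\[
s_j=\chi^{-1}\bigl((1-\eta)j/M\bigr),\quad j\in[0;M],\qquad
E_j=\Bigl(\int_{s_{j-1}}^{s_j}\psi(s)ds\Bigr)U_0,\quad j\in[1;M].
\]
As in \cite{Serry}, step inputs show that $E_1+\dots+E_j\subseteq Y(s_j)$. Let $\psi_M$ be the step function formed by the means of $\psi$ on the cells of this grid. If $u$ takes values in $U_0$, then so do its means on the cells, and hence $\int_{\tl}^{s_j}\psi_Mu\,ds\in E_1+\dots+E_j$. Consequently,
\[
d_H(E_1+\dots+E_j,Y(s_j))\le\diam U\int_{\tl}^{s_M}\norm{\psi(s)-\psi_M(s)}ds .
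\]
The right-hand side tends to zero as $M\to\infty$. Indeed, the mesh tends to zero, averaging is a contraction on $L^1$, and continuous functions are dense in $L^1$. Fix $M$ so large that this bound is at most $\Gamma\eta$ and Lemma \ref{lem:nested} applies.

Write $E_j=g_j+K_j$, where $g_j$ is the centroid of $E_j$ in its affine hull. Minkowski's classical centroid inequality gives $-K_j\subseteq nK_j$, and \eqref{eq:clock} gives $\norm{K_j}\le\diam E_j\le\Gamma/M$. Apply Lemma \ref{lem:nested} to the sets $(M/\Gamma)K_j$ and scale back. We obtain $w$, index sets $J_k$, and sets $Z_k=\sum_{j\in J_k}w_jK_j\subseteq\sum_{j\in P_k}K_j$. The error in this inclusion is $\lesssim\Gamma r_n(L)$ for all $k\in[0;L]$, and $\lesssim\Gamma L^{-\beta}$ for $k=L$.

\emph{The steps.} For $k\in[1;L]$, make a list of the sets $w_jK_j$ with $j\in J_k\setminus J_{k-1}$ and $w_j>0$. Add entries $\{0\}$ so that every list is non-empty and there are exactly $N$ entries in all. This is possible because $(C_2+1)L\le N$.

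Let $\tau_k=(1-\eta)k/L$. The windows $(\tau_k,\tau_k+\eta]$ are disjoint, and $\tau_L+\eta=1$. Give the entries of the $k$-th list strictly increasing times with clock values in the $k$-th window, the very last time being $\tu$. These times are $t_1,\dots,t_N$. Their clock increments are at most $2/L$, which gives \eqref{eq:mesh}.

If the $i$-th entry is in the $k$-th list, let $Y_i$ be the sum of the first $i$ entries, translated by $\bar g_k=\sum_{j\in P_k}g_j$. Each step then adds one affine image of $U$. All entries contain $0$, so
\[
\bar g_k+Z_{k-1}\subseteq Y_i\subseteq\bar g_k+Z_k\subseteq\sum_{j\in P_k}E_j\subseteq Y(s_{kM/L})\subseteq Y(t_i).
\]
The first and fourth sets are at distance $\lesssim\Gamma r_n(L)+\Gamma/L$. Each of the last two inclusions has error at most $\Gamma\eta$. Since $\eta\le1/L\lesssim r_n(L)\lesssim r_n(N)$, the first two claims in \eqref{eq:goal} follow. Finally, $Y_N=\bar g_L+Z_L$ and $\eta\le L^{-\beta}$, which gives the third.
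\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tubes}]
We use the scheme just constructed. Every trajectory of \eqref{eq:sys} is bounded by $\e^a(\norm{X_0}+b\norm{U})$. Integrating \eqref{eq:sys} therefore gives $\norm{x(t)-x(s)}\le3V|\chi(t)-\chi(s)|$, and the same bound holds for $d_H(\Reach(s),\Reach(t))$. The first claim now follows from \eqref{eq:mesh}, Theorem \ref{th:sets} and the triangle inequality. The claims about the tube follow by taking unions.
\end{proof}

For the lower bounds we use two classical facts about spherical harmonics; see \cite[Chapter~3]{Groemer}. First, the cosine transform, which maps $g$ to $l\mapsto\int|\ip{v}{l}|g(v)d\sigma(v)$, multiplies harmonics of degree $s$ by a number $\alpha_s$. This number vanishes for odd $s$, and
\begin{equation}\label{eq:mult}
\alpha_s^2\gtrsim(1+s)^{-(n+2)}\qquad\text{for even }s .
\end{equation}
Second, the reproducing kernels $\Pi_s$ of the spaces of harmonics of degree $s$ in $L^2(\sigma)$ satisfy
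\begin{equation}\label{eq:poisson}
\sum_{s\ge0}\rho^s\,\Pi_s(v,v')=\frac{1-\rho^2}{\norm{v-\rho v'}^n},\qquad0\le\rho<1 .
\end{equation}
The following lemma is the $L^2$ form of the lower bound in \cite{BLM}. We include the argument for completeness.

\begin{lemma}\label{lem:BLM}
Let $G_1,\dots,G_k\in\R^n$, $k\ge1$, and $f(l)=\sum_j|\ip{G_j}{l}|$. Then
\[
\Bigl\|f-\int f\,d\sigma\Bigr\|_2\gtrsim k^{-\beta}\sum_j\norm{G_j}.
\]
\end{lemma}

\begin{proof}
We may assume that $G_j=p_jv_j$ with $v_j\in\Sp$, $p_j\ge0$ and $\sum_jp_j=1$. Put $\mathcal E_s=\sum_{i,j}p_ip_j\Pi_s(v_i,v_j)$. Then $\mathcal E_s\ge0$, $\mathcal E_0=1$, and the square of the left-hand side is $\sum_{s=2,4,\dots}\alpha_s^2\mathcal E_s$.

Choose $\rho$ with $(1-\rho)^{n-1}=1/(4k)$. Average \eqref{eq:poisson} at $(v_i,v_j)$ and $(v_i,-v_j)$, and sum with weights $p_ip_j$. The kernel is positive, so we may keep only its values at $(v_j,v_j)$. This gives
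\[
\sum_{s\text{ even}}\rho^s\mathcal E_s\ge\frac12(1-\rho)^{1-n}\sum_jp_j^2\ge2 .
\]
For even $s\ge2$, \eqref{eq:mult} yields $\rho^s\le\e^{-(1-\rho)s}\lesssim(1-\rho)^{-(n+2)}\alpha_s^2$. Hence $\sum_{s=2,4,\dots}\alpha_s^2\mathcal E_s\gtrsim(1-\rho)^{n+2}=(4k)^{-2\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\kappa=\int|l_1|\,d\sigma(l)\in(0,1)$. For (a) and (b), take $U=[-1,1]$ and $B(t)=\vartheta(\omega t)$. Here $\vartheta\colon\R\to\Sp$ is measurable and $1$-periodic and maps Lebesgue measure on $[0,1)$ to $\sigma$, and $\omega$ is an integer that is large in terms of $n$ and $N$. The support function of $\Reach(t)$ is the even function $\int_0^t|\ip{B(s)}{l}|ds$. On $\Sp$ it differs from $\kappa t$ by at most $1/\omega$, and for $t=1$ it equals $\kappa$. The even part of the support function of $\Lambda_i$ is
\[
f_i(l)=\sum_{j\le i}|\ip{G_j}{l}|,\qquad\text{with}\quad\int f_i\,d\sigma=\kappa\sum_{j\le i}\norm{G_j}.
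\]

(a) On $\Sp$ we have $|f_N-\kappa|\le d_H(\Lambda_N,\Reach(1))$. Either this distance exceeds $\kappa/2$, or $\sum_j\norm{G_j}\ge1/2$ and Lemma \ref{lem:BLM} shows that it is $\gtrsim N^{-\beta}$. This proves the first claim, and also the second for $n\ge5$.

Put $\varepsilon=\max_id_H(\Lambda_i,\Reach(t_i))+1/\omega$. It suffices to prove the remaining bounds for $\varepsilon$, with constants independent of $\omega$, and then to take $\omega$ large. We have $|f_i-\kappa t_i|\le\varepsilon$ on $\Sp$. Evaluating $f_i-f_{i-1}$ at a unit vector orthogonal to $G_i$ gives
\begin{equation}\label{eq:gap}
\kappa(t_i-t_{i-1})\le2\varepsilon .
\end{equation}
Thus $\varepsilon\ge\kappa/(2N)$, which settles $n=2,3$.

Let $n=4$, so that $\beta=1$. We combine Lemma \ref{lem:BLM} with Roth's orthogonal function method \cite{Roth} in the time variable. We may assume that $\varepsilon\le\kappa N^{-1/2}/24$, since otherwise the claim holds. Put $f(t,l)=\sum_{j\ge1:\,t_j\le t}|\ip{G_j}{l}|$. By \eqref{eq:gap}, $|f(t,l)-\kappa t|\le3\varepsilon$ on $[0,1]\times\Sp$.

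Let $I\subseteq[0,1]$ be a dyadic interval of length $\tau\ge N^{-1/2}$. Let $H_I$ equal $-1$ on its left half, $1$ on its right half, and $0$ elsewhere. Then
\[
f_I(l):=\int_0^1H_I(t)f(t,l)\,dt=\sum_{j=1}^N\operatorname{dist}(t_j,\R\setminus I)\,|\ip{G_j}{l}| .
\]
This function has the form required in Lemma \ref{lem:BLM}, and only grid points in the interior of $I$ contribute to it. On $\Sp$ we have $f_I\ge\kappa\tau^2/4-3\varepsilon\tau\ge\kappa\tau^2/8$, so the lengths of its generators sum to at least $\tau^2/8$. At least half of the $1/\tau$ dyadic intervals of length $\tau$ have at most $2N\tau$ interior grid points. For each of these, Lemma \ref{lem:BLM} gives
\[
\Bigl\|f_I-\int f_I\,d\sigma\Bigr\|_2\gtrsim\frac{\tau^2}{N\tau}=\frac\tau N .
\]
The functions $\tau^{-1/2}H_I$ are orthonormal in $L^2(0,1)$. Applying Bessel's inequality for each $l$ and integrating over $\Sp$, we obtain
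\[
9\varepsilon^2\ge\int_0^1\Bigl\|f(t,\cdot)-\int f(t,\cdot)\,d\sigma\Bigr\|_2^2dt
\gtrsim\sum_{\substack{\tau=2^{-k},\ k\ge0\\ \tau\ge N^{-1/2}}}\frac1{2\tau}\cdot\frac1\tau\cdot\frac{\tau^2}{N^2}\gtrsim\frac{\log2N}{N^2}.
\]

(b) For a local scheme, the segment $W_i$ lies in a ball of radius $\kappa(t_i-t_{i-1})+2/\omega$. Hence $\sum_i\norm{G_i}\le\kappa+2N/\omega$, and
\[
d_H(\Lambda_N,\Reach(1))\ge\kappa-\int f_N\,d\sigma\ge\kappa(1-\kappa-2N/\omega).
\]
This is at least $\kappa(1-\kappa)/2$ for large $\omega$.

(c) If $B$ is a constant unit vector and $U=\{1\}$, the tube is a unit segment and every $\Lambda_i$ is a point. The error is then at least $1/(2N+2)$. It remains to find a system with error $\gtrsim(N\log2N)^{-\beta}$. We count sign patterns, a standard device in lower bounds for neural networks (see the discussion in \cite{Siegel}).

Let $\nu\ge N$ be an integer. Choose $l_1,\dots,l_\nu\in\Sp$ such that the $2\nu$ points $\pm l_k$ are $2\delta$-separated, where $\nu^{-1/(n-1)}\lesssim\delta\le1$. Fix a smooth function $\zeta$ on $\R$ with $\zeta(0)=1$ that vanishes on $[1/2,\infty)$. For $\epsilon\in\{-1,1\}^\nu$ put
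\[
f_\epsilon(l)=\sum_{k=1}^\nu\epsilon_k\Bigl(\zeta\bigl(\norm{l-l_k}^2/\delta^2\bigr)+\zeta\bigl(\norm{l+l_k}^2/\delta^2\bigr)\Bigr),\qquad l\in\Sp .
\]
This function is even, and $f_\epsilon(l_k)=\epsilon_k$. The bumps have disjoint supports, so $|f_\epsilon|\lesssim1$ and $|\Delta^nf_\epsilon|\lesssim\delta^{-2n}$, where $\Delta$ is the spherical Laplacian. Its eigenvalues are $-s(s+n-2)$. The harmonic components $f_{\epsilon,s}$ therefore satisfy $\sum_s(1+(\delta s)^{4n})\norm{f_{\epsilon,s}}_2^2\lesssim1$, and hence
\[
\sum_s(1+s)^{n+2}\norm{f_{\epsilon,s}}_2^2\lesssim\delta^{-(n+2)}\lesssim\nu^{2\beta}.
\]
By \eqref{eq:mult}, there is $\varrho\gtrsim\nu^{-\beta}$, independent of $\epsilon$, such that $\varrho f_\epsilon$ is the cosine transform of a function $g$ with $\norm{g}_2\le1$.

Split $g$ into its positive and negative parts $g^\pm$. Then $\varrho f_\epsilon=h^+-h^-$, where $h^\pm$ is the cosine transform of $g^\pm$. Each $h^\pm$ is the support function of $\Reach(1)$ for a system in $\mathcal C_n$ with $U=[-1,1]$. Indeed, let $B$ have constant length $\int g^\pm d\sigma\le1$ and a direction distributed proportionally to $g^\pm d\sigma$, with $B=0$ if $g^\pm=0$. For these systems the reachable sets increase with time, so the tube is $\Reach(1)$.

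Suppose that every system in $\mathcal C_n$ has an $N$-step scheme with tube error less than $\varrho/2$. The support function of $\bigcup_i\Lambda_i$ is
\[
\max_{i\in[0;N]}\ \sum_{j\le i}\bigl(\ip{c_j}{l}+|\ip{G_j}{l}|\bigr).
\]
Differences of two such functions then realize all $2^\nu$ sign patterns at $l_1,\dots,l_\nu$.

Such a difference has $4nN$ real parameters. Recall that $k$ linear forms on $\R^d$ have at most $\sum_{i\le d}2^i\binom ki\le(2k+1)^d$ sign vectors in $\{-1,0,1\}^k$. First fix the signs of the $2N\nu$ forms $\ip{G_j}{l_k}$ belonging to the two schemes. At each $l_k$, the $2N+2$ partial sums in the two maxima then become linear forms in the parameters. The signs of their pairwise differences, at most $(2N+2)^2\nu$ forms in all, determine the pattern. Therefore
\[
2^\nu\le(4N\nu+1)^{4nN}\bigl(2(2N+2)^2\nu+1\bigr)^{4nN},
\]
and so $\nu\lesssim N\log2\nu$. This fails for $\nu=\lceil C_3N\log2N\rceil$ with $C_3$ large. For that $\nu$, some system in $\mathcal C_n$ has tube error at least $\varrho/2\gtrsim(N\log2N)^{-\beta}$ for every $N$-step scheme.
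\end{proof}

\subsection{Implementation}
Once the grid and the pairs $(c_i,G_i)$ are known, \eqref{eq:scheme} uses the same set operations as the method of \cite{Serry}, apart from translations. If $X_0$ and $U$ are zonotopes with $k_0$ and $k_U$ generators, then $\Lambda_i$ is a zonotope with at most $k_0+ik_U$ generators. The chain of inclusions in the proof of Theorem \ref{th:sets} also shows that every point of $\Lambda_i$ is reached by a piecewise constant input.

Our theorems bound the size of the recursion, and not the work needed to find it. The construction uses the data on the whole time interval and, like \cite{Serry}, exact transition matrices and integrals. The auxiliary size $M$ depends on how quickly the step approximations of $\psi$ converge in $L^1$, although it does not appear in the error bounds.

\section{Example}
Consider the planar converter model of \cite[Section~5.2]{Serry}, namely $\dot x=A(t)x+u$ on $[0,5]$ with $X_0=[0.9,1.1]\times[4.9,5.1]$, $U=[2/15,8/15]\times\{0\}$ and
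\[
A(t)\in\left\{\begin{pmatrix}-1/3&0\\0&-1/6\end{pmatrix},\begin{pmatrix}-1/2&-1/6\\1/6&-1/6\end{pmatrix}\right\}.
\]
That paper treats a signal with three switches. For an arbitrary measurable switching signal we have $a\le3$, $b=5$ and $\diam U=2/5$. Theorems \ref{th:sets} and \ref{th:tubes} thus give a single constant $C$ with the following property. For each switching signal and each $N$, some $N$-step scheme under-approximates the reachable sets at its grid points and the tube within $C/N$, and the final reachable set within $C/N^2$. No dwell time is required, and the input set has empty interior.

\end{document}
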